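# Which Neurons Can Eliminate All Bad Local Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun, Lee and Srikant showed that one exponential neuron, with a penalty $\lambda a^2/2$ on its output weight $a$, removes the bad local minima of any network for binary classification. We determine all $C^2$ activations that can do this, and the sharp threshold on $\lambda$ for each. Besides exponentials and non-integer powers, there is a second family whose members are globally Lipschitz. It contains the ReLU smoothed by a Gaussian of any width $s$, which works for a loss $\ell$ if and only if $\lambda\ge \ell''(0)s^2/4$. Softplus, GELU, SiLU and tanh fail for every $\lambda$. After an arbitrarily small random perturbation of the margins, the neuron needs no skip connection. An ordinary smoothed-ReLU network of any depth then loses all its bad local minima when a single weight is penalized.

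## 1 Introduction

The training loss of a neural network can have local minima that are not global, even when the network is very wide and its activation is smooth [5]. Liang et al. [1] found a small modification that removes all of them: add $a\exp(w^\top x+b)$ to the output and $\lambda a^2/2$ to the loss. At every local minimum the new neuron is inactive and the original network is optimal. To avoid the skip connection, they add one exponential neuron to every layer. Kawaguchi and Kaelbling [2] extended the first result to general losses and several outputs.

These proofs use a redundancy. The neuron depends on $a$ and $b$ only through $ae^b$, so the penalty can be lowered at no cost unless $a=0$. It is noted in [1] that this step works whenever $\sigma=(c_1z+c_0)\sigma'$, and Sohl-Dickstein and Kawaguchi [3] showed that the redundancy can be used without any neuron. Liang, Sun and Srikant [4] obtain a coercive loss with rectified quadratic units, but need more neurons than samples.

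This leaves a basic question: how special does the special neuron have to be? The exponential is rarely used as an activation, and one would like to know whether a neuron resembling a ReLU can take its place.

### 1.1 Our Contributions

- We classify the $C^2$ activations for which one neuron eliminates all bad local minima. Each has a threshold $\Lambda(\sigma)$: the neuron succeeds when $\lambda>\ell''(0)\Lambda(\sigma)$ and fails when $\lambda<\ell''(0)\Lambda(\sigma)$.
- Redundancy is not necessary. It accounts exactly for the case $\Lambda=0$, and the other successful activations solve a second-order differential equation. A smoothed ReLU succeeds for some $\lambda$ precisely when its smoothing kernel is Gaussian, or of Pearson type IV with finite variance. To our knowledge, these are the first Lipschitz neurons known to have this property.
- For almost every perturbation of the margins, one neuron in the last hidden layer replaces the $L$ neurons that [1] uses at depth $L$. We show that the perturbation cannot be omitted.

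The closest precedent for the second-order mechanism is the work of Panigrahy, Sachdeva and Zhang [6]. For teacher–student losses whose kernel is an eigenfunction of the Laplacian, they combine stationarity in the output weights with an Earnshaw-type argument to find negative curvature. The passage from an inactive neuron to optimality is due to [1], and we use it in the form given in [2]. Generic perturbations appear in landscape analysis in [4, 7], and Gaussian smoothing of activations appears in [8]. The differential operators below are those of the Pearson diffusions [9].

Section 2 fixes notation. Sections 3 and 4 state the main result and its extensions. Section 5 explains the proofs, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Networks.** A network is a model with an affine output layer,
$$f(x;\theta)=v^\top h(x;\vartheta)+v_0,\qquad \theta=(\vartheta,v,v_0),\quad x\in\mathbb R^d .$$
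The feature map $h$ is arbitrary, so convolutional and residual networks with any activations are included.

**Loss and error.** For a dataset $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,1\}$, let
$$L_n(\theta)=\frac1n\sum_{i=1}^n\ell(-y_if(x_i;\theta)),$$
and let $R_n(\theta)$ be the fraction of misclassified samples. The loss in [1] is a sum, so our $\lambda$ differs from theirs by a factor $n$.

**The added neuron.** Given an activation $\sigma$ and $\lambda>0$, put $\tilde\theta=(\theta,a,w,b)$ and
$$\tilde f(x;\tilde\theta)=f(x;\theta)+a\,\sigma(w^\top x+b),\qquad \tilde L_n(\tilde\theta)=\frac1n\sum_{i=1}^n\ell(-y_i\tilde f(x_i;\tilde\theta))+\frac{\lambda a^2}{2}.$$
We call $(\sigma,\lambda)$ *eliminating* if, for every $d$, every network and every dataset, all local minima of $\tilde L_n$ are global. We call $\sigma$ *nowhere polynomial* if it agrees with a polynomial on no open interval.

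## 3 Main Result

### 3.1 Assumptions

**Assumption 1 (Loss function).** The loss $\ell\in C^2(\mathbb R)$ is nonnegative, convex and non-decreasing, and $\beta:=\ell''(0)>0$. For some $K\ge0$,
$$\ell''(t)\le\beta+K\,t\,\ell'(t)\qquad\text{for all }t. \tag{1}$$

The logistic loss satisfies (1) with $K=0$, and the exponential loss with $K=1$. The polynomial hinge loss $(1+t)_+^q$, $q\ge3$, used in [1], satisfies it with $K=(q-1)(q-2)$. Indeed, for $x=1+t\ge0$,
$$x^{q-2}-1\le(q-2)x^{q-3}(x-1)\le(q-2)x^{q-1}(x-1).$$

### 3.2 Main Result

We first define the threshold. For $\sigma\in C^2(\mathbb R)$ and $u=(u_0,u_1,u_2,u_3)\in\mathbb R^4$, write
$$q_u(z)=u_2+u_3z,\qquad J_u(z)=u_0+u_1\sigma(z)+q_u(z)\sigma'(z).$$

**Definition 1 (Threshold).** A *certificate* for $\sigma$ consists of finitely many vectors $u^k\in\mathbb R^4$ and real numbers $\mu,\nu,c,\kappa$ such that, with $Q=\sum_kq_{u^k}^2$,
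$$Q\sigma''+(\mu+\nu z)\sigma'=c\,\sigma+\kappa\ \text{ on }\mathbb R,\qquad g:=c-\sum_k(u_1^k)^2>0. \tag{2}$$
Its *cost* is $g^{-1}\sup_z\sum_kJ_{u^k}(z)^2$. If $\sigma$ is nowhere polynomial, $\Lambda(\sigma)\in[0,\infty]$ is the infimum of the costs, with $\inf\emptyset=\infty$. Otherwise $\Lambda(\sigma)=\infty$.

**Definition 2 (Two families).** An activation is of *type I* if it equals $Ce^{kz}$ with $C,k\ne0$, or
$$C_+(z-z_0)_+^p+C_-(z_0-z)_+^p$$
with $C_\pm\ne0$ and non-integer $p>2$. It is of *type II* if
$$Q\sigma''+(\mu+\nu z)\sigma'=c\,\sigma\quad\text{on }\mathbb R, \tag{3}$$
where $Q\not\equiv0$ is a nonnegative polynomial of degree at most two with $z^2$-coefficient $\gamma$, and
$$\nu>\gamma,\qquad c=\gamma p(p-1)+\nu p\quad\text{for some }p\in(0,1].$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\sigma\in C^2(\mathbb R)$.*

*(i) If $\lambda>\beta\Lambda(\sigma)$, then $(\sigma,\lambda)$ is eliminating. Every local minimum has $a^*=0$ and $\theta^*\in\arg\min L_n$. If the inputs are distinct, it also has $R_n(\theta^*)=0$.*

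*(ii) If $\lambda<\beta\Lambda(\sigma)$, then $(\sigma,\lambda)$ is not eliminating. A bad local minimum occurs for a dataset of distinct points in $\mathbb R$ and a one-hidden-layer ReLU network that can classify it.*

*(iii) $\Lambda(\sigma)<\infty$ if and only if $\sigma$ is nowhere polynomial and, up to an additive constant, of type I or II. Moreover, $\Lambda(\sigma)=0$ exactly for type I.*

**Remarks.** (a) Type I comes from the first-order equation noted in [1]. Type II activations are Lipschitz and grow at most like $|z|^p$. One example is $(1+z^2)^{p/2}$ with $0<p<1$.

(b) As in [1], the theorem does not assert that local minima exist. They do exist for the polynomial hinge loss whenever the network can classify the data.

Let $\Phi$ and $\varphi$ be the distribution function and density of a standard normal variable $\zeta$. For $s>0$, the Gaussian-smoothed ReLU is
$$\sigma_s(z)=\mathbb E\,(z+s\zeta)_+=z\,\Phi(z/s)+s\,\varphi(z/s).$$
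It is increasing, convex, 1-Lipschitz and uniformly within $s/\sqrt{2\pi}$ of the ReLU.

**Corollary 1.** *Under Assumption 1, $(\sigma_s,\lambda)$ is eliminating if and only if $\lambda\ge\beta s^2/4$.*

The bound does not involve the network, the data or the dimension. Any fixed $\lambda>0$ therefore works with every sufficiently slight Gaussian smoothing. The choice of kernel is much less free.

**Corollary 2.** *Let $\sigma\in C^2(\mathbb R)$ satisfy $\sigma(z)/z\to1$ as $z\to+\infty$. Then $\Lambda(\sigma)<\infty$ if and only if, after an affine change of variable, $\sigma''$ is a nonzero multiple of*
$$e^{-z^2/2}\qquad\text{or}\qquad(1+z^2)^{-1-\nu/2}e^{-\mu\arctan z}\quad\text{with }\nu>1.$$
*Softplus, GELU, SiLU and $(z+\sqrt{z^2+4})/2$ are not eliminating for any $\lambda$. Neither is any bounded $C^2$ activation, nor ReLU, leaky ReLU or ELU.*

The second kernel is the Pearson type IV density with finite variance. It includes Student's $t$ with more than two degrees of freedom. Note also that GELU, $z\Phi(z)$, fails while $z\Phi(z)+\varphi(z)$ succeeds.

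## 4 Extensions

### 4.1 One Neuron Without a Skip Connection

Let $f$ be a fully connected network with $L\ge1$ hidden layers of arbitrary widths:
$$h^{(0)}=x,\qquad h^{(l)}=\eta(W_lh^{(l-1)}+b_l),\qquad f=v^\top h^{(L)}+v_0 .$$
We put the new neuron in the last hidden layer and shift the margins by a fixed vector $\xi\in\mathbb R^n$:
$$\tilde f=f+a\,\sigma(w^\top h^{(L-1)}+b),\qquad \tilde L_n^\xi=\frac1n\sum_{i=1}^n\ell\big(\xi_i-y_i\tilde f(x_i;\tilde\theta)\big)+\frac{\lambda a^2}2 .$$

**Theorem 2.** *Suppose that Assumption 1 holds, that $\ell''>0$ wherever $\ell'>0$, and that $\eta$ is real analytic with $\eta'>0$. Let $\sigma\in C^2(\mathbb R)$ and $\lambda>\beta\Lambda(\sigma)$. There is an $\varepsilon>0$, depending only on $\ell,\sigma,\lambda$, with the following property. For every dataset with distinct inputs and almost every $\xi\in[0,\varepsilon]^n$, each local minimum of $\tilde L_n^\xi$ is global and satisfies*
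$$a^*=0,\qquad\theta^*\in\arg\min L_n,\qquad R_n(\theta^*)=0.$$

The conclusion on $\theta^*$ concerns the unperturbed loss $L_n$. The theorem covers the exponential neuron for every $\lambda>0$. It also allows $\eta=\sigma=\sigma_s$, in which case the added neuron is the same as all the others.

**Corollary 3.** *Take a fully connected network with activation $\sigma_s$, of any depth, with at least two neurons in its last hidden layer. Penalize one output weight with $\lambda>\beta s^2/4$. For losses and datasets as in Theorem 2 and almost every $\xi\in[0,\varepsilon]^n$, all local minima are global and have zero training error.*

### 4.2 The Perturbation Is Needed

For $L=1$, Theorem 1 applies with $\xi=0$. This is no longer so at depth two, even for the exponential neuron.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\eta$ is analytic and non-polynomial with $\eta'>0$. There are six labelled points in $\mathbb R$ and a network with $L=2$ that can classify them, such that $\tilde L_n^0$ has a bad local minimum for every $\sigma\in C^2(\mathbb R)$ and every $\lambda>0$.*

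## 5 Proof Idea

### 5.1 Important Lemmas

With all other parameters frozen, each loss above has the form
$$E(v_0,a,w,b)=\sum_im_i\,\ell(t_i)+\frac{\lambda a^2}2,\qquad t_i=o_i-y_i\big(v_0+a\sigma(z_i)\big),\quad z_i=w^\top x_i+b, \tag{4}$$
with weights $m_i>0$ and constants $o_i$. Let $r_i=-m_iy_i\ell'(t_i)$ be the residuals. When $a\neq0$, define
$$\rho=\frac1{\lambda a}\sum_ir_i\delta_{z_i},\qquad \pi=\frac1\lambda\sum_im_i\ell''(t_i)\delta_{z_i}.$$

All measures in this paper have finite support, and $\rho(F)$ means $\int F\,d\rho$. We call a signed measure $\rho$ *balanced* if
$$\rho(1)=\rho(\sigma')=\rho(z\sigma')=0,\qquad\rho(\sigma)=-1 .$$
For a signed measure $\rho$ and a nonnegative measure $\pi$, define the quadratic form
$$H_{\rho,\pi}(u)=\pi(J_u^2)+\rho(q_u^2\sigma'')+u_1^2 .$$

**Lemma 1.** *Let $a\ne0$, and associate with $u$ the direction*
$$(\dot v_0,\dot a,\dot w,\dot b)=(au_0,\ au_1,\ u_3w,\ u_2+u_3b).$$
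*The first derivative of $E$ vanishes in all these directions if and only if $\rho$ is balanced. In that case the second derivative in direction $u$ is $\lambda a^2H_{\rho,\pi}(u)$.*

**Lemma 2.** *If $\rho$ is balanced and $\pi\ge0$, then every certificate of finite cost $C$ satisfies*
$$\sum_kH_{\rho,\pi}(u^k)\le g\,\big(C\pi(\mathbb R)-1\big).$$

**Lemma 3.** *Let $\sigma$ be nowhere polynomial, and let $T>0$ satisfy $T\Lambda(\sigma)>1$. Then $H_{\rho,\pi}$ is positive definite for some balanced $\rho$ and some $\pi\ge0$ of mass $T$.*

**Lemma 4.** *Let $\sigma$ be nowhere polynomial and of type I or II, and let $x_1,\dots,x_N$ be distinct. If $\sum_jR_j\sigma(w^\top x_j+b)=0$ on a nonempty open set of $(w,b)$, then all $R_j$ vanish.*

### 5.2 Proof Sketch of Theorem 1

The mechanism is easiest to see for $\sigma_s$, which satisfies $s^2\sigma_s''=\sigma_s-z\sigma_s'$. At a critical point with $a\ne0$, stationarity gives
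$$\sum_i r_i\sigma_s(z_i)=-\lambda a,\qquad \sum_i r_iz_i\sigma_s'(z_i)=0.$$
The residuals therefore contribute exactly $-\lambda a^2/s^2$ to the second derivative in $b$, whatever the data. If the output bias moves along with $b$, the curvature of $\ell$ contributes at most $\beta a^2/4$. Above the threshold, every critical point with an active neuron thus has a direction of negative curvature.

For the converse, a dataset can approximately realize any pair $(\rho,\pi)$ of the right mass. Convex duality shows that certificates are the only obstruction to a positive definite Hessian. Solving the differential equation in (2) gives the two families.

### 5.3 Proof Sketch of Theorem 2

In the last hidden layer, the neuron only forces residuals to cancel among samples with equal features. We locate the last layer at which such samples merge. The weights above it can move without separating them. Stationarity along this freedom imposes a nontrivial analytic relation between outputs and residuals, and almost no $\xi$ satisfies it.

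## 6 Conclusions

One penalized $C^2$ neuron can eliminate all bad local minima for exactly two reasons: a redundant parametrization, or a second-order equation that forces negative curvature. The second allows activations arbitrarily close to the ReLU and, for generic margins, networks with no special architecture.

These are statements about local minima. As with the exponential neuron [2, 4], they do not exclude descent paths to infinity, and they do not show that gradient descent converges. We have settled the boundary case $\lambda=\beta\Lambda(\sigma)>0$ only for $\sigma_s$.

# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Along the line with direction $u$, the point $z_i$ moves with constant velocity $q_u(z_i)$. The first two derivatives of $v_0+a\sigma(z_i)$ are therefore $aJ_u(z_i)$ and $a(2u_1q_u\sigma'+q_u^2\sigma'')(z_i)$. Hence
$$\frac{E'}{\lambda a^2}=\rho(J_u)+u_1,\qquad\frac{E''}{\lambda a^2}=\pi(J_u^2)+2u_1\rho(q_u\sigma')+\rho(q_u^2\sigma'')+u_1^2 .$$
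The first expression vanishes for all $u$ exactly when $\rho$ is balanced, and then $\rho(q_u\sigma')=0$. ∎

### A.2 Proof of Lemma 2

Integrating (2) against $\rho$ gives $\rho(Q\sigma'')=-c$. Thus
$$\sum_kH_{\rho,\pi}(u^k)=\pi\Big(\sum_kJ_{u^k}^2\Big)-g\le gC\pi(\mathbb R)-g.\qquad∎$$

### A.3 Proof of Lemma 3

We have $\sigma\notin\operatorname{span}\{1,\sigma',z\sigma'\}$, since otherwise the zero vector and $c=1$ would give a certificate of cost $0$.

It follows that $1,\sigma,\sigma',z\sigma'$ are linearly independent. Indeed, $J_u\equiv0$ forces $u_1=0$, so $q_u\sigma'\equiv-u_0$. If $u_3\ne0$, evaluating at the zero of $q_u$ gives $u_0=0$, and then $\sigma'\equiv0$. If $u_3=0\ne u_2$, then $\sigma'$ is constant. Both are impossible because $\sigma$ is nowhere polynomial, so $u=0$.

Finitely supported signed measures can assign arbitrary integrals to finitely many independent functions. In particular, balanced measures exist.

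The forms $H_{\rho,\pi}$, with $\rho$ balanced and $\pi\ge0$ of mass $T$, make up a nonempty convex set. Suppose it misses the open cone of positive definite forms. Separation gives a nonzero positive semidefinite matrix $\sum_ku^k(u^k)^\top$ with $\sum_kH_{\rho,\pi}(u^k)\le0$ throughout the set. Put $\Gamma=\sum_kJ_{u^k}^2\not\equiv0$ and $Q=\sum_kq_{u^k}^2$. Taking $\pi=T\delta_z$, we get
$$T\,\Gamma(z)+\rho(Q\sigma'')+\sum_k(u_1^k)^2\le0\qquad\text{for all }z\text{ and all balanced }\rho .$$

If $Q\sigma''$ were independent of $1,\sigma,\sigma',z\sigma'$, the middle term could be arbitrarily large. So the equation in (2) holds for some $\mu,\nu,c,\kappa$, and $\rho(Q\sigma'')=-c$. The inequality becomes $T\Gamma\le g$. Since $\Gamma\not\equiv0$, we have $g>0$. This is a certificate of cost at most $1/T<\Lambda(\sigma)$, a contradiction. ∎

### A.4 Proof of Lemma 4

First suppose that $\sigma$ is analytic on $\mathbb R$. This covers exponentials and type II with $Q>0$. The identity then holds for all $(w,b)$. Choose $w$ with the numbers $w^\top x_j$ distinct, replace $w$ by $\tau w$, and differentiate $k$ times at $\tau=0$:
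$$\sigma^{(k)}(b)\sum_jR_j(w^\top x_j)^k=0 .$$
No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $R=0$.

In the remaining cases, after a translation, $\sigma$ solves an equation
$$z^2Y''+(\mu+\nu z)Y'=cY. \tag{5}$$
For powers, take $\mu=\nu=0$ and $c=p(p-1)$. The restrictions of $\sigma$ to the two open half-lines extend to holomorphic solutions $\sigma_\pm$ on the simply connected domain $\mathbb C\setminus(-i[0,\infty))$.

Choose $(w,b)$ in the open set so that the numbers $z_j=w^\top x_j+b$ are distinct and nonzero. Then
$$\sum_jR_j\,\sigma_{\operatorname{sgn}z_j}(z_j+\tau)=0$$
for small real $\tau$. By continuation, this holds on the plane slit downwards from each point $-z_j$.

Suppose $R_j\ne0$. All other terms are holomorphic near $\tau=-z_j$, so $\sigma_{\operatorname{sgn}z_j}$ agrees near $0$ with a convergent series $\sum Y_kz^k$. By (5),
$$\big(k(k-1)+\nu k-c\big)Y_k+\mu(k+1)Y_{k+1}=0 .$$
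If $\mu=0$, the series terminates. If $\mu\ne0$ and it does not terminate, then $|Y_{k+1}/Y_k|\to\infty$, contradicting convergence. Hence $\sigma$ is polynomial on an interval, which is excluded. ∎

## B Proof of Theorem 1(iii)

Adding a constant to $\sigma$ or changing $z$ affinely does not change $\Lambda$. Since $c>0$ in (2), we may take $\kappa=0$.

### B.1 Three Facts About Equation (3)

Here $Q\ge0$ has degree at most two and $c>0$.

**(F1)** *Every bounded $C^2$ solution on $\mathbb R$ is zero.*

Let $\psi=\log(1+z^2)$. Then $Q\psi''+(\mu+\nu z)\psi'$ is bounded by a constant $C$. If $Y$ is a bounded solution and $\epsilon>0$, then $Y-\epsilon\psi$ attains its maximum at some $z_\epsilon$. There $Y'=\epsilon\psi'$ and $Y''\le\epsilon\psi''$, so $cY(z_\epsilon)\le\epsilon C$. Thus $Y\le\epsilon\psi+\epsilon C/c$ everywhere, and $Y\le0$. The same argument applies to $-Y$.

**(F2)** *Let $\gamma>0$, and let $p>0>p'$ be the roots of $\gamma x(x-1)+\nu x=c$. As $z\to\pm\infty$, every solution satisfies*
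$$\sigma=A_\pm|z|^p+O(1+|z|^{p-1}),\qquad z\sigma'=pA_\pm|z|^p+O(1+|z|^{p-1}).$$

Infinity is a regular singular point. By the Frobenius theorem [10], the solutions near either end are spanned by
$$Y_2=|z|^{p'}B_2(1/z),\qquad Y_1=|z|^pB_1(1/z)+C\,Y_2\log|z|,$$
with $B_1,B_2$ holomorphic at $0$. The estimates follow.

**(F3)** *Let $Q$ be a positive constant and $c=\nu p$ with $0<p\le1$. Then every solution has bounded derivative and is $O(|z|^p)$ at infinity.*

An affine change gives $Y''+zY'=pY$. The function $U(z,s)=\mathbb E(z+s\zeta)_+^p$ satisfies the heat equation $U_s=sU_{zz}$ and Euler's identity $zU_z+sU_s=pU$. So $U(z,1)$ and $U(-z,1)$ are solutions. They are independent by their limits at $\pm\infty$, and have the stated growth. Finally,
$$|U_z(z,1)|=\big|\mathbb E\big[\zeta\big((z+\zeta)_+^p-z_+^p\big)\big]\big|\le\mathbb E|\zeta|^{1+p}.$$

### B.2 The Case $\Lambda=0$

Let $\sigma$ be nowhere polynomial. It lies in $\operatorname{span}\{1,\sigma',z\sigma'\}$ exactly when, up to a constant, $(\mu+\nu z)\sigma'=\sigma$. The solutions are exponentials or two-sided powers. Being $C^2$ and nowhere polynomial leaves exactly type I. These activations have a certificate of cost $0$.

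For any other nowhere polynomial $\sigma$, the four functions in A.3 are independent. Fix a balanced $\rho$ and a measure $\pi\ge0$ for which $\pi(J_u^2)$ is positive definite. Multiply $\pi$ by a large constant so that $H_{\rho,\pi}$ is positive definite. Lemma 2 gives $\Lambda(\sigma)\ge1/\pi(\mathbb R)>0$.

### B.3 Type II Has Finite Threshold

Write $Q=\sum_{k=1}^2(u_2^k+u_3^kz)^2$, and set $u_0^k=0$ and $u_1^k=-pu_3^k$. Then
$$g=c-\gamma p^2=p(\nu-\gamma)>0,\qquad J_{u^k}=u_2^k\sigma'+u_3^k(z\sigma'-p\sigma).$$
If $\gamma>0$, each $J_{u^k}$ is bounded by (F2), because $p\le1$. If $\gamma=0$, then $u_3^k=0$ and (F3) applies. So the cost is finite.

### B.4 There Are No Other Activations

Let $\sigma$ be nowhere polynomial with a certificate of finite cost. Every $J_{u^k}$ is bounded, while $\sigma$ is unbounded by (F1). If $Q\equiv0$, B.2 gives type I. Two cases remain.

**Case 1: $Q$ is a positive constant.** Divide (3) by $Q$, so that $Q=1$. All $u_3^k$ vanish and some $u_2^k$ does not. Hence $\sigma'+\alpha\sigma$ is bounded for some $\alpha$.

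If $\alpha=0$, then $\sigma'$ is a bounded nonzero solution of $Y''+(\mu+\nu z)Y'=(c-\nu)Y$. By (F1), $c\le\nu$. So $\sigma$ is of type II with $p=c/\nu$.

If $\alpha\ne0$, variation of constants gives $\sigma=Ae^{-\alpha z}+Y$ with $Y$ and $Y'$ bounded. Substituting into (3),
$$Y''=-P(z)e^{-\alpha z}+O(1+|z|),\qquad P(z)=A\big(\alpha^2-\alpha(\mu+\nu z)-c\big).$$
If $P\not\equiv0$, then $Y''$ tends to $+\infty$ or $-\infty$ at one end, contradicting the boundedness of $Y'$. So $P\equiv0$. Then $Y$ solves (3) and vanishes by (F1), and $\sigma$ is exponential.

**Case 2: $\gamma>0$.** As $\sigma$ is unbounded, we may assume after a reflection that $A_+\ne0$ in (F2). Boundedness of $J_{u^k}$ forces $u_1^k=-pu_3^k$. Hence $0<g=p(\nu-\gamma)$, so $\nu>\gamma$. If $p\le1$, then $\sigma$ is of type II.

Suppose $p>1$. Then $\sigma'$ is unbounded, although every $u_2^k\sigma'+u_3^k(z\sigma'-p\sigma)$ is bounded. The pairs $(u_2^k,u_3^k)$ must therefore be proportional. After a translation, $Q=\gamma z^2$ and $Y=z\sigma'-p\sigma$ is bounded. Equation (3) factors as
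$$\gamma\,(zY'-p'Y)=-\mu\sigma'.$$
If $\mu\ne0$, then $Y'$ is asymptotic at $+\infty$ to a nonzero multiple of $z^{p-2}$, which makes $Y$ unbounded. So $\mu=0$, and $\sigma=C_\pm|z|^p+D_\pm|z|^{p'}$ on the two half-lines. Continuity at $0$ gives $D_\pm=0$, and $\sigma$ is of type I. ∎

## C Proof of Theorem 1(i) and (ii)

### C.1 Proof of (i)

Consider a local minimum, with $t_i=-y_i\tilde f(x_i)$ and $m_i=1/n$. Stationarity under a common scaling of $(v,v_0,a)$ gives
$$\frac1n\sum_it_i\ell'(t_i)=-\lambda a^2\le0.$$
By (1),
$$\frac1n\sum_i\ell''(t_i)\le\beta. \tag{6}$$

Suppose $a^*\ne0$. By Lemma 1, $\rho$ is balanced and $H_{\rho,\pi}\ge0$. By (6), $\pi(\mathbb R)\le\beta/\lambda$. Lemma 2, applied to a certificate of cost less than $\lambda/\beta$, gives a contradiction. Hence $a^*=0$.

For $(w,b)$ near $(w^*,b^*)$, the point $(\theta^*,0,w,b)$ has the same loss and so is also a local minimum. Its derivatives in $a$ and $v_0$ give
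$$\sum_ir_i\sigma(w^\top x_i+b)=0,\qquad\sum_ir_i=0 .$$
The second identity lets us subtract any constant from $\sigma$. By part (iii) and Lemma 4, the residuals sum to zero over each group of equal inputs.

For any function $F:\mathbb R^d\to\mathbb R$, convexity now gives
$$\frac1n\sum_i\ell(-y_iF(x_i))\ge L_n(\theta^*)+\sum_ir_i\big(F(x_i)-f(x_i;\theta^*)\big)=L_n(\theta^*).$$
So $\tilde\theta^*$ minimizes $\tilde L_n$ and $\theta^*$ minimizes $L_n$.

If the inputs are distinct, every $\ell'(t_i)$ is zero. Since $\ell'\ge0$ and $\ell''(0)>0$, we have $\ell'(0)>0$. Therefore every $t_i$ is negative and $R_n(\theta^*)=0$. ∎

### C.2 Proof of (ii)

Given $n$ distinct inputs in $\mathbb R$, take a ReLU network with $n$ hidden neurons. It can interpolate arbitrary values, so $\inf\tilde L_n=\inf\ell$. Set all hidden weights to $0$ and all hidden biases to $-1$. Near these parameters, $f=v_0$ on the data. It is therefore enough to find a local minimum of (4), with $o_i=0$ and $m_i=1/n$, whose value exceeds $\inf\ell$.

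**Case 1: $\sigma$ is a polynomial of degree at most $k$ on an open interval.** We use Prouhet's construction. For $0\le i<2^{k+1}$, let $x_i=i$, and define the labels by
$$\sum_iy_iX^i=\prod_{j=0}^k(1-X^{2^j}).$$
The product vanishes to order $k+1$ at $X=1$. Hence $\sum_iy_iP(x_i)=0$ for every polynomial $P$ of degree at most $k$.

Take $v_0=a=w=0$, with $b$ in the interval. All nearby parameters satisfy $\sum_iy_i\tilde f(x_i)=0$, so convexity gives $E\ge\ell(0)$. This is a local minimum with value $\ell(0)>\inf\ell$. The argument needs no smoothness of $\sigma$ outside the interval.

**Case 2: $\sigma$ is nowhere polynomial.** Apply Lemma 3 with $T=\beta/\lambda$. After moving a little of the mass of $\pi$, we may assume that its support $\{z_1,\dots,z_N\}$ contains that of $\rho$. Write $\pi_j$ and $\rho_j$ for the masses at $z_j$.

Place samples with labels $\pm1$ at $z_j$, with weights $m_j^\pm$ determined by
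$$m_j^++m_j^-=\frac{\lambda\pi_j}{\beta},\qquad m_j^-\ell'(a\sigma(z_j))-m_j^+\ell'(-a\sigma(z_j))=\lambda a\rho_j .$$
Since $\ell'(0)>0$, this system is solvable for small $a>0$, and $m_j^\pm\to\lambda\pi_j/(2\beta)>0$ as $a\to0$. The weights sum to one.

At $(v_0,a,w,b)=(0,a,1,0)$, the residual measure is exactly $\rho$, and the curvature measure tends to $\pi$ as $a\to0$. The directions in Lemma 1 span $\mathbb R^4$. For small $a$, this point is therefore critical with positive definite Hessian.

Choose a closed ball around it, inside $\{a\ne0\}$, on whose boundary $E$ exceeds its central value. Approximate the weights by multiples of $1/n$ summing to one. Replace each weighted sample by the corresponding number of distinct nearby samples. This changes $E$ uniformly on the ball by as little as we wish.

The new loss still has a local minimum in the interior of the ball. There $a\ne0$, so its value is at least $\inf\ell+\lambda a^2/2>\inf\ell$. ∎

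## D Proofs of Corollaries 1 and 2

### D.1 Proof of Corollary 1

We have $\sigma_s'=\Phi(z/s)$ and $s^2\sigma_s''+z\sigma_s'=\sigma_s$, so $\sigma_s$ is of type II. For balanced $\rho$ and $u=(-s/2,0,s,0)$,
$$H_{\rho,\pi}(u)=s^2\pi\big((\sigma_s'-\tfrac12)^2\big)-1 .$$
Now $|\sigma_s'-\frac12|<\frac12$, and $\pi(\mathbb R)\le\beta/\lambda$ at a local minimum. The right side is thus negative whenever $\lambda\ge\beta s^2/4$. So $a^*=0$, and the rest of C.1 applies.

Conversely, the equation of any certificate reads
$$(Q/s-cs)\,\varphi(z/s)+\big(\mu+(\nu-c)z\big)\Phi(z/s)=\kappa .$$
Letting $z\to-\infty$ gives $\kappa=0$. Letting $z\to+\infty$ then gives $\mu=0$ and $\nu=c$. Hence $Q=cs^2$ and all $u_3^k$ vanish. Finite cost forces $u_1^k=0$, so $g=c$. Averaging the limits at $\pm\infty$,
$$\sup_z\sum_kJ_{u^k}^2\ge\frac12\sum_k\big((u_0^k)^2+(u_0^k+u_2^k)^2\big)\ge\frac14\sum_k(u_2^k)^2=\frac{cs^2}4 .$$
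Thus $\Lambda(\sigma_s)\ge s^2/4$, and Theorem 1(ii) applies. ∎

### D.2 Proof of Corollary 2

Suppose $\Lambda(\sigma)<\infty$. Linear growth excludes type I. By (F2) and (F3), it forces $p=1$, so $c=\nu$. Differentiating (3) gives Pearson's equation
$$(Q\sigma'')'=-(\mu+\nu z)\sigma''. \tag{7}$$

If $Q$ has a real zero, translate so that $Q=\gamma z^2$. Then $\sigma''=C_\pm|z|^{-2-\nu/\gamma}e^{\mu/(\gamma z)}$ on the two half-lines. Continuity at $0$ forces at least one of $C_\pm$ to vanish, so $\sigma$ is affine on a half-line. This is excluded.

Hence $Q>0$. Normalizing to $Q=1$ or $Q=1+z^2$ and integrating (7) gives the two kernels. Conversely, both kernels satisfy (7) with $\nu>\gamma$. Then $Q\sigma''+(\mu+\nu z)\sigma'-\nu\sigma$ is constant, so $\sigma$ is of type II up to a constant. It is also nowhere polynomial.

For softplus, $\sigma''$ has exponential tails, unlike either kernel. For GELU and SiLU, $\sigma''$ changes sign. For $(z+\sqrt{z^2+4})/2$, it is the excluded kernel with $\nu=1$. Nonconstant bounded activations have no certificate, by (F1). Constants, ReLU, leaky ReLU and ELU fall under Case 1 of C.2. ∎

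## E Proof of Theorem 2

Besides Sard's theorem, we use two standard facts. The zero set of a real analytic function on an open subset of Euclidean space is a countable union of connected analytic submanifolds [11]. If the domain is connected and the function is not identically zero, this set has measure zero.

**Step 1: the neuron is inactive.** At a local minimum, let $t_i=\xi_i-y_i\tilde f(x_i)$ and $A=\frac1n\sum_it_i\ell'(t_i)$. Scaling the output layer gives
$$A\le\frac\varepsilon n\sum_i\ell'(t_i).$$
If $K>0$, then (1) gives $t\ell'(t)\ge-\beta/K$. Considering $t\le1$ and $t\ge1$ separately, we obtain $\ell'(t)\le\ell'(1)+\beta/K+t\ell'(t)$. For $\varepsilon<1$ it follows that
$$\frac1n\sum_i\ell''(t_i)\le\beta+KA\le\beta_\varepsilon:=\beta+\frac{\varepsilon\,(K\ell'(1)+\beta)}{1-\varepsilon}.$$
The same bound is immediate if $K=0$.

Choose $\varepsilon$ with $\lambda>\beta_\varepsilon\Lambda(\sigma)$. Apply the argument of C.1 with inputs $h^{(L-1)}(x_i)$. It gives $a^*=0$ and shows that the residuals $r_i^*$ sum to zero over each group with equal $h^{(L-1)}(x_i)$.

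**Step 2: countably many configurations.** The zero set of $\ell'$ is either empty or a half-line $(-\infty,t_0]$ with $t_0<0$. Put
$$I=\{k:\ell'(t_k)>0\},\qquad I_0=\{k:t_k=t_0\},\qquad S=I\cup I_0,$$
with $I_0=\emptyset$ if $\ell'$ has no zero. Samples outside $S$ contribute a locally constant loss.

If $I=\emptyset$, every loss term is minimal and $-y_kf(x_k)=t_k-\xi_k\le t_0$. All the conclusions then hold. It remains to show that $I\ne\emptyset$ is possible only for a null set of $\xi$.

Partition $I$ into classes according to $h^{(L-1)}(x_k)$. By Step 1, each class has at least two elements. Let $m$ be the first layer at which $h^{(m)}$ is constant on every class. The inputs are distinct, so $1\le m\le L-1$. Choose $i,j$ in one class with $h^{(m-1)}(x_i)\ne h^{(m-1)}(x_j)$.

Consider all parameters of layers $1,\dots,m$ for which this inequality holds and $h^{(m)}$ is constant on every class. They form a countable union of connected analytic manifolds. Choose one that contains the corresponding part of $\theta^*$. Let $\mathcal M$ be its product with the full space of the remaining coordinates of $\theta$.

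The possible choices of $I$, $I_0$, the partition, $m,i,j$ and $\mathcal M$ form a countable list that does not depend on $\xi$. It suffices to treat one choice.

**Step 3: a gradient that is not identically zero.** On $\mathcal M$, define the analytic map
$$D(\theta)=\nabla_\theta f(x_i;\theta)-\nabla_\theta f(x_j;\theta),$$
where gradients are taken in the full parameter space. Since $\eta$ is injective, $x_i$ and $x_j$ have the same pre-activation in layer $m$. The $W_m$-block of $D$ is therefore
$$\delta\,\big(h^{(m-1)}(x_i)-h^{(m-1)}(x_j)\big)^\top,$$
where $\delta$ is the gradient of the output with respect to that pre-activation. If all weights above layer $m$ are positive, then $\delta\neq0$ because $\eta'>0$. Since $\mathcal M$ is connected, $D$ vanishes identically on no nonempty open subset of $\mathcal M$.

**Step 4: outputs and residuals lie in a null set.** Let $V\subset\mathbb R^S$ consist of the vectors that are constant on each class. Let $W\subset\mathbb R^I$ consist of the vectors that sum to zero on each class. Then $\dim V+\dim W=|S|$. Define
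$$F:\mathcal M\to V,\qquad F(\theta)=(f(x_k;\theta))_{k\in S}.$$
We claim that $(F(\theta^*),r^*)$ lies in a null subset of $V\times W$ that does not depend on $\xi$.

If $\theta^*$ is a critical point of $F$, this follows from Sard's theorem. The regular points are covered by countably many analytic charts $\chi:U\times\Omega\to\mathcal M$, where $U\subset V$ and $\Omega$ are balls and $F(\chi(e,\omega))=e$. The ball $\Omega$ may have dimension zero.

For each chart, Step 3 provides $\omega_0$ with $D(\chi(\cdot,\omega_0))\not\equiv0$. Set
$$G(e,r,\omega)=\sum_{k\in I}r_k\nabla_\theta f\big(x_k;\chi(e,\omega)\big).$$
Taking $r_i=1$, $r_j=-1$ and all other entries zero shows that $G(\cdot,\cdot,\omega_0)\not\equiv0$ on $U\times W$. Its zero set is therefore null.

Suppose $\theta^*=\chi(e^*,\omega^*)$. For $\omega$ near $\omega^*$, the point $(\chi(e^*,\omega),0,w^*,b^*)$ has the same loss and residuals as $\tilde\theta^*$. It is thus also a local minimum, so $G(e^*,r^*,\omega)=0$. By analyticity in $\omega$, we get $G(e^*,r^*,\omega_0)=0$. This proves the claim.

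**Step 5: the margins lie in a null set.** The pair $(e,r)=(F(\theta^*),r^*)$ determines $(\xi_k)_{k\in S}$ through
$$\xi_k=y_ke_k+(\ell')^{-1}(-ny_kr_k)\quad(k\in I),\qquad\xi_k=y_ke_k+t_0\quad(k\in I_0).$$
By hypothesis, $\ell'$ is a $C^1$ diffeomorphism from $\{\ell'>0\}$ onto its image. These formulas therefore define a $C^1$ map from an open subset of $V\times W$ to $\mathbb R^S$. The dimensions are equal, so it maps null sets to null sets. The union over the countable list in Step 2 is still null. ∎

Corollary 3 is the case $\eta=\sigma=\sigma_s$, with the penalized neuron regarded as the added one. Here $\Lambda(\sigma_s)=s^2/4$, since the vector $(-s/2,0,s,0)$ attains the lower bound in D.1.

## F Proof of Proposition 1

Give label $+1$ to $1,5,6$ and label $-1$ to $2,3,7$. Then $\sum_iy_ix_i^k=0$ for $k=0,1,2$. Take hidden widths $1$ and $6$.

With $W_1=1$, the six first-layer features $h_i$ are distinct. The first paragraph of A.4, applied to $\eta$, shows that the vectors $(\eta(wh_i+b))_i$ span $\mathbb R^6$. The network can therefore classify the data, and $\inf\tilde L_n^0<\ell(0)$.

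Now set $W_1=b_1=a=0$, take $W_2$ and $v$ positive, and choose $v_0$ so that $f=0$. Near this point, $\tilde f(x)=G(W_1x)$, where $G$ is jointly $C^2$ in its argument and the other parameters. Its derivative $G'$ is bounded below by a positive constant near $0$. Uniformly in the other nearby parameters, Taylor's theorem and the mean value theorem give
$$\sum_iy_i\tilde f(x_i)=o(W_1^2),\qquad\sum_i\tilde f(x_i)^2\ge c_0W_1^2$$
for some $c_0>0$.

For small $t$ we have $\ell(t)\ge\ell(0)+\ell'(0)t+\beta t^2/4$. Hence $\tilde L_n^0\ge\ell(0)$ in a neighborhood of the chosen point, with equality at that point. It is a bad local minimum. ∎
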